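# ON ADMISSIBLE PENALTY METHODS FOR CONVEX PROBLEMS AND THEIR OPTIMAL WORST-CASE RATE OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

The exterior penalty method has two well-known defects: its approximations violate the constraints, and its auxiliary problems become ill-conditioned as the accuracy increases. For one differentiable convex constraint $G(x)\le 0$, Ilioi [4, Theorem 2] removed the first defect. He used shifted penalties such as $c(G(x)+\lambda)_+^2/\lambda$, whose minimizers are admissible for large $c$ and have an error $O(\lambda)$. The second defect remains, since the curvature $2c/\lambda$ must tend to infinity.

The same is true of the methods based on inner approximations of the domain [14], on Huber functions [10] and on the softplus function [6]: the penalty is made steeper as the accuracy increases. The method of multipliers [8] and its acceleration [5] work with a fixed curvature, but their iterates need not be admissible. Dual methods with admissible iterates are known for network problems with strongly concave utilities, where decreasing safety margins are used [11], [12]. They are also known for one smooth constraint [13], several constraints being reduced to one by smoothing their maximum. The best single smoothing of a convex cone is determined in [9].

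In this paper we remove both defects at once and find the cost of doing so. We consider convex problems, not necessarily differentiable, with a Slater point and with constraints ordered by a cone with nonempty interior in a Hilbert space. Suppose that the multipliers of the slightly tightened problems have norm at most $\beta$ and total mass at most $\kappa\beta$. Let the curvatures $L_1,L_2,\dots$ of the penalties be prescribed arbitrarily, apart from a lower bound on $L_1$. We construct penalties for which every approximation is admissible and the error at step $k$ is at most $30E_k$, where

$$E_k=\beta^2\min\Big\{\frac{\kappa}{L_k^*},\ \frac{\kappa^{3/2}}{S_k}\Big\},\qquad L_k^*=\max_{i\le k}L_i,\qquad S_k=L_1+\dots+L_k. \tag{1}$$

In particular, a constant curvature gives the rate $O(1/k)$.

We then prove that (1) is optimal up to an absolute factor. For each $\kappa\ge1$ there is a domain, on the line or in the plane, on which no method does better if it uses convex penalties with these curvatures, sees the objective only near its earlier approximations, and always gives admissible minimizers. For one constraint the optimal worst-case error is exactly $\beta^2/(4S_k)$. The lower bounds, and the order (1) with its exponent $3/2$, appear to be new. All estimates count penalized problems; we do not study the work needed to solve each of them.

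**1.** Let $X$ be a reflexive Banach space and $Y$ a Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $K\subset Y$ be a closed convex cone containing the closed unit ball centred at a point $e$. We write $z\le z'$ for $z'-z\in K$, and $K^+=\{y;\ (y,z)\ge0\ \forall z\in K\}$. Then

$$-|z|e\le z\le|z|e\quad(z\in Y),\qquad |y|\le(e,y)\quad(y\in K^+). \tag{2}$$

Let $F:X\to\,]-\infty,\infty]$ be convex and lower semi-continuous. Let $G:X\to Y$ be such that $(y,G(\cdot))$ is convex and lower semi-continuous for each $y\in K^+$. The problem is

(P) *minimize $F$ on the domain* $C=\{x\in X;\ G(x)\le0\}$.

We assume throughout that the sets $\{x\in C;\ F(x)\le a\}$ are bounded and that

$$\exists v\in X,\ \exists\sigma_0>0:\qquad F(v)<\infty,\quad G(v)\le-\sigma_0e. \tag{3}$$

Thus (P) has a solution $u$. The dual function

$$d(y)=\inf\{F(x)+(y,G(x));\ x\in X\},\qquad y\in K^+,$$

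is concave and upper semi-continuous, and $\max d=F(u)$ by the Lagrange multiplier theorem [2]. If $y$ and $y'$ maximize $d+(\cdot,s)$ and $d+(\cdot,s')$ respectively, on the same set and with finite values, then

$$(y-y',s-s')\ge0. \tag{4}$$

Let $H\ge I$ be a bounded self-adjoint operator on $Y$. Put $\|y\|^2=(Hy,y)$ and $\|z\|_*^2=(H^{-1}z,z)$, so that $\|Hy\|_*=\|y\|$. For $L>0$ and $b\in Y$ we use the penalty functional

$$p(x;L,b)=\psi(G(x)),\qquad \psi(z)=\max_{y\in K^+}\Big\{\Big(y,z+\frac bL\Big)-\frac{\|y\|^2}{2L}\Big\}. \tag{5}$$

The function $\psi$ is convex and increasing. Its gradient is the maximizing $y$, and it is $L$-Lipschitz for the norm $|\cdot|$. We call $L$ the *curvature* of the penalty. Put $y(x)=\psi'(G(x))$ and $s(x)=(b-Hy(x))/L$. The optimality conditions in (5) give

$$G(x)+s(x)\le0,\qquad (y(x),G(x)+s(x))=0,\qquad p(x)=\frac{\|y(x)\|^2}{2L}. \tag{6}$$

In particular, $x$ is admissible whenever $s(x)\ge0$. The following lemma is a form of the duality between the method of multipliers and the proximal point method [8].

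**Lemma.** *The functional $F+p$ attains its minimum. Let $\bar x$ be a minimizer, $\bar y=y(\bar x)$ and $\bar s=s(\bar x)$. Then*

$$F(\bar x)=d(\bar y)+(\bar y,\bar s)=\max_{y\in K^+}\{d(y)+(y,\bar s)\},\qquad F(\bar x)-F(u)\le(\bar y,\bar s), \tag{7}$$

*and $\bar y$ is the unique maximizer on $K^+$ of*

$$d(y)+(y,b)/L-\|y\|^2/(2L). \tag{8}$$

*If $F(x)+p(x)\le\min(F+p)+\varepsilon$, then $\|y(x)-\bar y\|^2\le2L\varepsilon$.*

**Proof.** By (2) and (6), $G(x)\le te$ with $t=c(1+\sqrt{p(x)})$, where $c$ does not depend on $x$. Hence $x'=(\sigma_0x+tv)/(\sigma_0+t)$ belongs to $C$, and $F(x')\ge F(u)$ gives

$$F(x)\ge F(u)-t(F(v)-F(u))/\sigma_0.$$

It follows that $p$ and $t$ are bounded on a level set of $F+p$. There $F(x')$ is bounded above, so $x'$, and then $x$, is bounded. Since $F+p$ is convex and lower semi-continuous, it has a minimizer.

Let $F(x)<\infty$. By convexity and the monotonicity of $\psi$, the function

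$$t\mapsto F(\bar x)+t(F(x)-F(\bar x))+\psi\big(G(\bar x)+t(G(x)-G(\bar x))\big)$$

attains its minimum on $[0,1]$ at $0$. Differentiating, we see that $\bar x$ minimizes $F+(\bar y,G)$. So $d(\bar y)=F(\bar x)-(\bar y,\bar s)$ by (6). For every $y\in K^+$ we also have

$$d(y)+(y,\bar s)\le F(\bar x)+(y,G(\bar x)+\bar s)\le F(\bar x).$$

Together with $d(\bar y)\le F(u)$, this proves (7). Up to a constant, (8) equals $d(y)+(y,\bar s)-\|y-\bar y\|^2/(2L)$, so $\bar y$ is its unique maximizer. Finally, by strong concavity in (5),

$$F(x)+p(x)\ge F(x)+\Big(\bar y,G(x)+\frac bL\Big)-\frac{\|\bar y\|^2}{2L}+\frac{\|y(x)-\bar y\|^2}{2L}\ge F(\bar x)+p(\bar x)+\frac{\|y(x)-\bar y\|^2}{2L}.\qquad\blacksquare$$

We begin with one constraint, that is, $Y=\mathbb R$, $K=[0,\infty[$, $e=1$ and $H=I$. Then $p=(b+LG)_+^2/(2L)$, and the quadratic penalty of [4] corresponds to $L=2c/\lambda$, $b=2c$. Here the classical multiplier update suffices. The idea of approaching a scalar multiplier from above is also used in [13].

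**Theorem 1.** *In the case of one constraint, suppose that $d$ has a maximizer $\mu\le\beta$, and let $L_k>0$ be arbitrary. Put $y_0=\beta$, let $u_k$ minimize $F+p(\cdot\,;L_k,y_{k-1})$, and put $y_k=(y_{k-1}+L_kG(u_k))_+$. Then, for all $k$,*

$$u_k\in C,\qquad F(u_k)-F(u)\le\frac{\beta^2}{4S_k}.$$

**Proof.** Let $s_k=(y_{k-1}-y_k)/L_k$. By (7) and (4), $(y_k-\mu)s_k\ge0$. Suppose that $y_{k-1}\ge\mu$. Then $s_k<0$ would give $y_k>\mu$, a contradiction. So $s_k\ge0$, and consequently $y_k\ge\mu$. By induction all the $s_k$ are nonnegative, and $u_k\in C$.

Applying (4) to two consecutive steps, we get $s_k(s_k-s_{k-1})\le0$, so the $s_k$ do not increase. Hence $y_k=\beta-\sum_{i\le k}L_is_i\le\beta-S_ks_k$. By (7), the error is at most $(\beta-S_ks_k)s_k\le\beta^2/(4S_k)$. $\blacksquare$

**Remark 1.** The hypothesis of [4] is $\|F'(x)\|\le\beta\|G'(x)\|$ at every point where $G(x)=0$. It implies $\mu\le\beta$. For the quadratic penalty, [4] requires $c>\beta/2$ and gives the error bound $c\lambda>\beta^2/(2L)$. Theorem 1 halves this bound at the first step and divides it further by $k$ after $k$ steps with the same $\lambda$.

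**2.** The preceding proof rests on the order of the real line. For a general cone we use the following hypothesis, in which $0<\beta\le B$ and $\sigma>0$.

(Q) *For each $s$ with $0\le s\le\sigma e$, the function $d+(\cdot,s)$ attains its maximum on $K^+$ at a point of*
$$Q=\{y\in K^+;\ |y|\le\beta,\ (e,y)\le B\}.$$

In other words, the problem with the tightened constraint $G(x)+s\le0$ has a multiplier in $Q$.

Such constants always exist. Indeed, for $\sigma=\sigma_0/2$, (3) gives $d(y)+(y,s)\le F(v)-\sigma(e,y)$. By (2) the maximum is attained, and it is at least $\max d=F(u)$. So (Q) holds with any positive $\beta=B\ge(F(v)-F(u))/\sigma$.

Put

$$\kappa=\frac B\beta,\qquad Hy=y+\frac{(e,y)}{\kappa}\,e, \tag{9}$$

$$\Lambda_1=L_1,\qquad \Lambda_k=\max\Big\{L_k,\ \Lambda_{k-1}+\frac{L_k}{6\sqrt\kappa}\Big\},\qquad \theta_k=\frac{L_k}{\Lambda_k}. \tag{10}$$

At step $k$ we minimize $F_k=F+p(\cdot\,;L_k,b_k)$, where

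$$b_1=4\beta e,\qquad b_k=(1-\theta_k)H\hat y_{k-1}+4\theta_k\beta e. \tag{11}$$

Here $\hat y_k=y(u_k)$ is computed from the $k$-th penalty and the approximation $u_k$. Thus the constant shift of [4] is averaged with the latest multiplier, in the manner of Halpern's iteration [3]. The operator (9) softens the penalty in the direction $e$; this is how we obtain the exponent $3/2$.

**Theorem 2.** *Suppose that* (Q) *holds, and let $L_k>0$ be any sequence with $L_1\ge7\beta/\sigma$. Let $u_k$ be any point such that*

$$F_k(u_k)\le\min F_k+\varepsilon_k,\qquad 0\le\varepsilon_k\le\frac{\beta^2\min\{\theta_k,\theta_{k+1}\}^4}{300L_k}. \tag{12}$$

*Then every $u_k$ is strictly admissible, and*

$$G(u_k)\le-\frac{\beta}{6\Lambda_k}\,e,\qquad 0\le F(u_k)-F(u)\le\frac{5\beta B}{\Lambda_k}\le30E_k. \tag{13}$$

*If $S_k\to\infty$, in particular if $L_k$ is constant, then $\{u_k\}$ is bounded and all its weak cluster points solve* (P).

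**Proof.** We have $\|y\|^2=|y|^2+(e,y)^2/\kappa$. Hence $\|e\|_*\le\sqrt\kappa$, and $\|y\|\le\sqrt2\,(e,y)$ on $K^+$. The latter inequality gives

$$\pm z\le\sqrt2\,\|z\|_*\,e\qquad(z\in Y). \tag{14}$$

Put $D=4\sqrt\kappa+1$. For $y\in Q$ we have

$$-\beta e\le Hy\le2\beta e,\qquad\|y\|\le\sqrt{2\kappa}\,\beta,\qquad\|4\beta e-Hy\|_*\le D\beta. \tag{15}$$

For the last inequality, write $4\beta e-Hy=(4\beta-(e,y)/\kappa)e-y$ and use $\|y\|_*\le|y|$.

Let $y_k$ be the maximizer *on $Q$* of the function (8) with $L=L_k$ and $b=b_k$. Put

$$s_k=(b_k-Hy_k)/L_k,\qquad w_k=\Lambda_ks_k+Hy_k-4\beta e.$$

By the first-order condition, $y_k$ maximizes $d+(\cdot,s_k)$ on $Q$. We prove by induction that

$$\|w_k\|_*\le\tfrac65\beta,\qquad \|\hat y_k-y_k\|\le\tfrac1{12}\beta\min\{\theta_k,\theta_{k+1}\}^2. \tag{16}$$

If $\theta_k=1$, which includes the case $k=1$, then $w_k=0$. Otherwise write

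$$\theta=\theta_k,\qquad\omega=\frac{\theta}{6\sqrt\kappa},\qquad q=\frac{\Lambda_k}{\Lambda_{k-1}}=\frac1{1-\omega},$$

$$\Delta=\frac{H(y_{k-1}-y_k)}\theta,\qquad g=4\beta e-Hy_{k-1},\qquad\rho=\frac{1-\theta}\theta H(\hat y_{k-1}-y_{k-1}).$$

Then $\|g\|_*\le D\beta$, and $\|\rho\|_*\le\beta\theta/12$ by the induction hypothesis. From (11),

$$\Lambda_ks_k=\Delta+g+\rho,\qquad\Lambda_ks_{k-1}=q(w_{k-1}+g),\qquad w_k=(1-\theta)\Delta+\rho.$$

Inequality (4), applied on $Q$, now reads

$$\big(H^{-1}\Delta,\ qw_{k-1}+(q-1)g-\rho-\Delta\big)\ge0.$$

Since $q-1=q\omega$, it gives $\|\Delta\|_*\le q\beta(\frac65+\omega D)+\|\rho\|_*$. Therefore

$$\|w_k\|_*\le\beta\Big[(1-\theta)q(1+\omega D)+\frac{(1-\theta)q}5+\frac\theta6\Big].$$

As $\omega(1+D)\le\theta$, we have $(1-\theta)(1+\omega D)\le1-\omega$. So the first term in the bracket is at most $1$. Moreover $(1-\theta)q\le1-(\theta-\omega)\le1-5\theta/6$. The bracket is thus at most $6/5$, which is the first part of (16).

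From $\Lambda_ks_k=4\beta e-Hy_k+w_k$, (14) and (15) we obtain

$$\tfrac3{10}\beta e\le\Lambda_ks_k\le7\beta e. \tag{17}$$

Since $\Lambda_k\ge L_1\ge7\beta/\sigma$, it follows that $0\le s_k\le\sigma e$. By (Q), $y_k$ maximizes $d+(\cdot,s_k)$ on the whole of $K^+$, and hence it maximizes (8) on $K^+$. So $y_k$ and $s_k$ are the elements $\bar y$ and $\bar s$ of the Lemma. The last assertion of the Lemma and (12) give the second part of (16). The induction is complete.

We have $\Lambda_k\|s(u_k)-s_k\|_*=\|\hat y_k-y_k\|/\theta_k\le\beta/12$. By (14) and (17), $\Lambda_ks(u_k)\ge\beta e/6$. The first inequality in (13) now follows from (6).

Let $\bar x$ minimize $F_k$. By (7),

$$\Lambda_k(F(\bar x)-F(u))\le(y_k,\,4\beta e-Hy_k+w_k)\le4\beta B-\|y_k\|^2+\tfrac65\beta\|y_k\|\le4\beta B+\tfrac9{25}\beta^2.$$

By (6), (12), (15) and (16),

$$F(u_k)-F(\bar x)\le\varepsilon_k+\frac{\|y_k\|^2-\|\hat y_k\|^2}{2L_k}\le\varepsilon_k+\frac{\|y_k\|\,\|\hat y_k-y_k\|}{L_k}\le\frac{\beta^2}{\Lambda_k}\Big(\frac1{300}+\frac{\sqrt{2\kappa}}{12}\Big).$$

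Adding these estimates, we get $F(u_k)-F(u)\le5\beta B/\Lambda_k$. By (10), $\Lambda_k\ge L_k^*$ and $\Lambda_k\ge S_k/(6\sqrt\kappa)$, which completes (13). The last assertion follows from the boundedness of the level sets and weak lower semi-continuity. $\blacksquare$

**Remark 2.** Let $S_k\to\infty$. If the solution is unique, then $u_k$ converges weakly to $u$. The convergence is strong whenever every admissible minimizing sequence converges strongly, for example when $F$ is uniformly convex.

**3.** We now show that these estimates cannot be improved, even with penalties of an entirely different form.

Let $C\subset\mathbb R^n$ be closed and convex. Denote by $\mathcal F(C,\beta)$ the class of convex $C^1$ functions $F$ on $\mathbb R^n$ which satisfy $|F'|\le\beta$ on $C$ and have bounded level sets in $C$.

A *method with curvatures $L_k$* is a rule which chooses at step $k$ a convex function $p_k$ on $\mathbb R^n$ with $L_k$-Lipschitz gradient. The choice may depend in any way on $C$, $\beta$, the points $u_1,\dots,u_{k-1}$ and the germs of $F$ at these points. The method is *admissible* if, for every $F\in\mathcal F(C,\beta)$ and all earlier choices, $F+p_k$ has a global minimizer lying in $C$. The approximation $u_k$ is any such minimizer.

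As is usual for lower bounds [7], we compare functions which the method cannot distinguish. Suppose that $x$ minimizes $F+p_k$ and $\tilde x$ minimizes $\tilde F+p_k$. The Baillon–Haddad inequality [1],
$$|p_k'(x)-p_k'(\tilde x)|^2\le L_k(p_k'(x)-p_k'(\tilde x),x-\tilde x),$$
becomes

$$|F'(x)-\tilde F'(\tilde x)|^2\le L_k\big(F'(x)-\tilde F'(\tilde x),\ \tilde x-x\big). \tag{18}$$

Taking $\tilde F=F$, we see that $F'$ has the same value at all minimizers of $F+p_k$. Since stationary points of convex functions are minimizers, we obtain the following principle for admissible methods.

(∗) *If $\tilde F\in\mathcal F(C,\beta)$ coincides with $F$ near $u_1,\dots,u_{k-1}$, then these points are also a possible history for $\tilde F$. Hence $\tilde F+p_k$, with the same $p_k$, has a minimizer $\tilde x\in C$. If moreover $\tilde F=F$ near $\tilde x$, then $F'(\tilde x)=F'(u_k)$.*

**Theorem 3.** *Fix $N$ and the curvatures $L_1,\dots,L_N$.*

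(a) *Let $C\subset\mathbb R$ be a closed interval with $\min C=0$, and let $0<\gamma<1/4$. There is $F\in\mathcal F(C,\beta)$ such that, for every admissible method and all $k\le N$,*
$$F(u_k)-\min_CF\ge\gamma\beta^2/S_N.$$

(b) *Let $J\ge1$ be an integer, and let $C\subset\mathbb R^2$ be closed and convex, with $0\in C\subset\{x;\ J^2|x_2|\le x_1\}$. There is $F\in\mathcal F(C,\beta)$ such that, for every admissible method and all $k\le N$,*
$$F(u_k)-\min_CF\ge\Big(\frac\beta{17}\Big)^2\min\Big\{\frac{J^2}{2L_N^*},\ \frac{J^3}{8S_N}\Big\}. \tag{19}$$

**Proof.** (a) Take $\delta'=2\gamma\beta/S_N$ and $\delta'<\delta<\beta/(2S_N)$. Let $F'$ be continuous and nondecreasing, equal to $\beta/2$ on $]-\infty,\delta']$ and to $\beta$ on $[\delta,\infty[$. We prove by induction that $F'(u_k)\ge\beta-\delta S_k$. With $S_0=0$, we may suppose that $F'(u_k)<\beta-\delta S_{k-1}$.

Choose $\tau$ strictly between these two numbers. Define $\tilde F$ by $\tilde F'=\max\{F',\tau\}$ and $\tilde F=F$ on $[\delta,\infty[$. Then $\tilde F=F$ near every point where $F'>\tau$, in particular near the earlier approximations. The point $\tilde x\ge0$ given by (∗) must satisfy $F'(\tilde x)\le\tau$, so $\tilde F'(\tilde x)=\tau$. Since $u_k<\delta$, (18) gives

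$$\tau-F'(u_k)\le L_k(u_k-\tilde x)\le L_k\delta.$$

Letting $\tau$ increase to $\beta-\delta S_{k-1}$ completes the induction. Thus $F'(u_k)>\beta/2$. Hence $u_k>\delta'$ and $F(u_k)-F(0)\ge\beta\delta'/2$.

(b) Multiplying objectives and penalties by the same constant, we may assume that $\beta=17$. We construct $F$ so that its gradient swings $J$ times on the way to the vertex, and show that an admissible method must follow each swing in small steps. Put

$$\delta=\min\Big\{\frac1{7L_N^*},\frac J{28S_N}\Big\},\qquad\xi(x)=8J\delta-\frac{8x_1}J,$$

$$\ell_j(x)=\xi(x)-(4j-3)\delta+(-1)^jx_2\qquad(1\le j\le J).$$

For $0\le a\le1$ let $h_a(t)=\int_0^t\min\{a,r_+/\delta\}\,dr$, and write $h=h_1$. For $0\le\tau\le J$ let $a_j(\tau)=\min\{1,(\tau-j+1)_+\}$. Define the convex $C^1$ functions

$$\Phi_\tau=-2J\xi+\sum_{j=1}^Jh_{a_j(\tau)}(\ell_j),\qquad F=\Phi_J.$$

On $C$ we have $|x_2|\le\delta-\xi/(8J)$. So all the $\ell_j$ are negative at points of $C$ where $\xi<0$, while $|x_2|\le\delta$ where $\xi\ge0$. Consequently, on $C$,

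$$\ell_j\ge0\ \Longrightarrow\ |x_2|\le\delta,\quad\xi\ge(4j-4)\delta,\quad\text{and}\ \ \ell_{j-1}\ge2\delta\ \text{ if }j\ge2; \tag{20}$$

$$\ell_j<\delta\ \Longrightarrow\ \xi<(4j-1)\delta. \tag{21}$$

We measure the progress of a point $x\in C$ by $\pi(x)=\sum_jh'(\ell_j(x))\in[0,J]$. By (20), $h'(\ell_j(x))=a_j(\pi(x))$. Therefore, on $C$,

$$\Phi_\tau'(x)=\Gamma(\min\{\pi(x),\tau\}),\qquad\Gamma(t)=(t-2J)\xi'+(0,\zeta(t)),\qquad\zeta(t)=\sum_j(-1)^ja_j(t). \tag{22}$$

Here $\xi'=(-8/J,0)$. The function $\zeta$ takes values in $[-1,0]$ and has slope $(-1)^j$ on $[j-1,j]$. The first component of $\Gamma$ is strictly monotone and lies in $[8,16]$, so $\Gamma$ is injective and $|\Gamma|<17$. Outside a bounded part of $C$ we have $\Phi_\tau=-2J\xi$ on $C$. Thus $\Phi_\tau\in\mathcal F(C,17)$.

Moreover,

$$x\in C,\ \ \pi(x)<\tau\ \Longrightarrow\ \Phi_\tau=F\ \text{ near }x. \tag{23}$$

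Indeed, if $0<a_j(\tau)<1$, then $a_j(\pi(x))<a_j(\tau)$, so $\ell_j(x)<a_j(\tau)\delta$. If $a_j(\tau)=0$, then $j\ge2$ and $\ell_{j-1}(x)<\delta$, so $\ell_j(x)<0$ by (20). In both cases $h_{a_j(\tau)}(\ell_j)=h(\ell_j)$ near $x$.

The main step is the following assertion.

*Let $\eta=7L_k\delta$, $\tau>0$ and $[\tau,\tau+\eta]\subset[j-1,j]$, where $j\le J$. If $\pi(u_i)<\tau$ for all $i<k$, then $\pi(u_k)<\tau+\eta$.*

Suppose that $\pi(u_k)\ge\tau+\eta$, and put

$$\Psi=\Phi_\tau+\eta\,h\big(\xi-(4j-1)\delta\big).$$

On $C$ the first component of $\Psi'$ still lies in $[8,16]$, because $\tau+\eta\le J$. As above, $\Psi\in\mathcal F(C,17)$. At a point of $C$ with $\pi<\tau$ we have $\ell_j<\delta$, so $\Psi=F$ near this point by (21) and (23).

By (∗), the functions $\Phi_{\tau+\eta}+p_k$ and $\Psi+p_k$ have minimizers $x\in C$ and $\tilde x\in C$ respectively. If $\pi(x)<\tau+\eta$, the last part of (∗) and the injectivity of $\Gamma$ give $\pi(x)=\pi(u_k)$, which is impossible. So $\pi(x)\ge\tau+\eta$, and in the same way $\pi(\tilde x)\ge\tau$. By (22),

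$$\Phi_{\tau+\eta}'(x)-\Psi'(\tilde x)=(\eta-\nu)\xi'+(0,(-1)^j\eta),\qquad\nu=\eta\,h'\big(\xi(\tilde x)-(4j-1)\delta\big)\in[0,\eta].$$

We have $\ell_j(x)>0$ and $\ell_1(\tilde x)>0$. So (20) gives $|x_2|\le\delta$, $|\tilde x_2|\le\delta$ and $\xi(x)\ge(4j-4)\delta$. Also, either $\nu=\eta$ or $\xi(\tilde x)<4j\delta$. In both cases (18) yields

$$\eta^2\le L_k\big[(\eta-\nu)(\xi(\tilde x)-\xi(x))+2\eta\delta\big]\le6L_k\delta\eta.$$

This contradicts $\eta=7L_k\delta$, and the assertion is proved.

Now put $\tau_0=1/2$ and $\eta_k=7L_k\delta\le1$. If the interval $]\tau_{k-1},\tau_{k-1}+\eta_k[$ contains an integer, let $\tau$ be this integer; otherwise let $\tau=\tau_{k-1}$. Put $\tau_k=\tau+\eta_k$. Then

$$\tau_k\le\tfrac12+14\delta S_N\le J,$$

and the assertion gives $\pi(u_k)<\tau_k\le J$ by induction. Hence $\ell_J(u_k)<\delta$, and $\xi(u_k)<4J\delta$ by (21). This means that $(u_k)_1>J^2\delta/2$. Since $\pi(0)=J$, convexity gives

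$$F(u_k)-F(0)\ge(\Gamma(J),u_k)\ge8(u_k)_1-|(u_k)_2|\ge7(u_k)_1>\tfrac72J^2\delta,$$

which is (19). $\blacksquare$

**Consequence.** *For each $\kappa\ge1$ there is a cone $C$ in $\mathbb R$ or $\mathbb R^2$ with the following properties. Theorem 2 applies to every $F\in\mathcal F(C,\beta)$, with $B=\kappa\beta$ and arbitrary curvatures. The least worst-case error of an admissible method at step $N$ lies between $E_N/20000$ and $30E_N$. On the half-line this error is exactly $\beta^2/(4S_N)$, and an admissible method converging for all $F\in\mathcal F(C,\beta)$ exists if and only if $\sum L_k=\infty$.*

**Proof.** Take $X=Y$, $G(x)=-x$ and $C=K$. For $\kappa<\sqrt2$ let $K=[0,\infty[$ and $e=\kappa$. For $\kappa\ge\sqrt2$ let

$$K=\{x\in\mathbb R^2;\ \sqrt{\kappa^2-1}\,|x_2|\le x_1\},\qquad e=(\kappa,0). \tag{24}$$

If $s\in K$ and $x$ minimizes $F$ on $s+K\subset C$, then $y=F'(x)$ is a multiplier, with $|y|\le\beta$ and $(e,y)\le\kappa\beta$. So (Q) holds for every $\sigma$. Theorem 2 therefore gives an admissible method with error at most $30E_N$.

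For $\kappa<\sqrt2$ the lower bound follows from Theorem 3(a). For $\kappa\ge\sqrt2$ apply Theorem 3(b) with $J=\lfloor(\kappa^2-1)^{1/4}\rfloor$. Then $\kappa^2<1+(J+1)^4\le17J^4$, and $8\cdot17^2\cdot17^{3/4}<20000$.

The exact value on the half-line follows from Theorems 1 and 3(a). If $\sum L_k<\infty$, the proof of Theorem 3(a), with this sum in place of $S_N$, gives one function for which the error stays bounded away from zero. $\blacksquare$

**Remark 3.** On the cone (24) it does not help to return, after $N$ steps, some other point $\hat x\in C$ computed from the data. In the notation of the proof of Theorem 3(b), the function $\hat F=F+3Jh(\xi-4J\delta)$ belongs to $\mathcal F(C,17)$ and coincides with $F$ near all the $u_k$. If $\hat x_1\ge J^2\delta/8$, the error for $F$ is at least $7J^2\delta/8$. Otherwise, take $x^0=(3J^2\delta/8,0)$, where $\hat F'(x^0)=2J\xi'+(0,\zeta(J))$. Convexity gives $\hat F(\hat x)-\hat F(x^0)\ge4J^2\delta-\delta$. Thus a quarter of the bound (19) remains valid for one of the two functions.

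**Remark 4.** The exponent $3/2$ is due to the requirement that *all* approximations be admissible. Let $A$ be a maximal monotone operator with a zero $y^*$. Kim's method [5] computes $y_k=(I+LA)^{-1}c_k$, with $c_1=0$ and with $c_k$ formed from the earlier points, and it satisfies $|c_N-y_N|\le|y^*|/N$.

On the cone (24), take $H=I$, $\delta=\beta/(NL)$ and $A=\partial(-d)-\delta e$, where $d=-\infty$ outside $K^+$. By (Q) we may take $|y^*|\le\beta$. By the Lemma, each step is a penalized problem with $b_k=c_k+L\delta e$, and $|s_N-\delta e|\le\delta$. Hence $s_N\in K$, so $u_N\in C$, and (7) gives

$$F(u_N)\le F(u+s_N)\le F(u)+(\kappa+1)\beta^2/(NL).$$

For $N\ge\sqrt\kappa$ this is smaller than $E_N$ by a factor of order $\sqrt\kappa$.

**4.** We end with two examples.

First consider $m$ convex inequalities, so that $K=\mathbb R^m_+$ and $e=(1,\dots,1)$. Then $\beta$ bounds the Euclidean norm of the multipliers and $B$ bounds their sum. The penalty is easy to evaluate: $y_i(x)=(LG_i(x)+b_i-t)_+$, where $t$ solves the scalar equation $\kappa t=\sum_iy_i(x)$. Using only the Slater point, we may take $\beta=B$, and the error is at most $30B^2/S_k$, with no further dependence on $m$. The same bound holds for matrix inequalities, with the Frobenius norm and $e$ the identity matrix.

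In the second example no constraint functions are given, and $\kappa$ is a geometric quantity.

**Theorem 4.** *Let $C$ be a closed convex subset of a Hilbert space $X$, lying between two concentric balls of radii $0<r\le R$, and put $\kappa=R/r$. Let $F:X\to\mathbb R$ be convex and continuous, with all subgradients at points of $C$ bounded in norm by $M>0$. If $L_1\ge28M/r$, then Theorem 2 gives convex penalties on $X$ with $L_k$-Lipschitz gradients, whose penalized minimizers $u_k$ belong to $C$ and satisfy*

$$F(u_k)-F(u)\le120M^2\min\{\kappa/L_k^*,\ \kappa^{3/2}/S_k\}.$$

*For all $r\le R$ there is such a domain in $\mathbb R$ or $\mathbb R^2$ on which, for methods admissible on $\mathcal F(C,M)$, the constant $120$ cannot be replaced by a number less than $1/20000$, and $L_1\ge M/r$ is necessary.*

**Proof.** Place the centre of the balls at the origin, and take

$$Y=\mathbb R\times X,\qquad K=\{(t,x);\ t\ge0,\ x\in(t/R)C\},\qquad G(x)=-(R,x),\qquad e=(1+\kappa,0).$$

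The unit ball centred at $e$ lies in $K$, and (3) holds with $v=0$. Also, $G(x)\le0$ means $x\in C$.

Let $\sigma=r/2$, and let $s=(t,a)$ satisfy $0\le s\le\sigma e$. Then $t\le R$ and $a\in(t/R)C$. The tightened domain is $a+(1-t/R)C\subset C$. Let $\bar x$ minimize $F$ on it. There is $f\in\partial F(\bar x)$ such that $\bar x$ also minimizes $(f,\cdot)$ on this domain. Put

$$y_0=-\frac1R\min_{x\in C}(f,x)\in[0,M],\qquad y=(y_0,f)\in Y.$$

Then $y\in K^+$, $(y,G(\bar x)+s)=0$, and $\bar x$ minimizes $F+(y,G)$. So $y$ is a multiplier, with $|y|\le2M$ and $(e,y)\le2\kappa M$. Theorem 2 applies with $\beta=2M$ and $B=2\kappa M$. Since $G$ is an affine isometry, the penalties have $L_k$-Lipschitz gradients on $X$.

For the lower bound, take $C=[0,2r]$ if $\kappa<\sqrt2$. Otherwise take the convex hull of the origin and the disc with centre $(R,0)$ and radius $r$; it lies in the cone (24). Theorem 3 applies as in the Consequence. Finally, $C$ has width $2r$ in the last coordinate $x_n$. Applying (18) to the functions $\pm Mx_n$ at the first step gives $4M^2\le4MrL_1$. $\blacksquare$

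The order (1) is thus optimal among all problems with given $\beta$ and $\kappa$, although a particular cone may allow a better dependence on $\kappa$. Cones with empty interior, such as the positive cone of $L^2$ in the obstacle example of [4], are not covered by our results.

## REFERENCES

1. Baillon J.-B., Haddad G. — *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., 26, 1977, 137–150.
2. Barbu V., Precupanu T. — *Convexity and Optimization in Banach Spaces*, Editura Academiei, București, and D. Reidel, Dordrecht, 1986.
3. Halpern B. — *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., 73, 1967, 957–961.
4. Ilioi C. — *On a class of penalty functional methods for solution of convex optimization problems*, An. Șt. Univ. „Al. I. Cuza" Iași, s. I a Mat., 34, 1988, f. 1.
5. Kim D. — *Accelerated proximal point method for maximally monotone operators*, Math. Program., 190, 2021, 57–87.
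6. Li M., Grigas P., Atamtürk A. — *On the softplus penalty for constrained convex optimization*, arXiv:2305.12603, 2023.
7. Nemirovsky A. S., Yudin D. B. — *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
8. Rockafellar R. T. — *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1, 1976, 97–116.
9. Samakhoana T., Grimmer B. — *The optimal smoothings of sublinear functions and convex cones*, arXiv:2508.06681, 2025.
10. Tatarenko T., Nedić A. — *A smooth inexact penalty reformulation of convex problems with linear constraints*, arXiv:1808.07749, 2018.
11. Turan B., Alizadeh M. — *Safe dual gradient method for network utility maximization problems*, arXiv:2208.04446, 2022.
12. Turan B., Hutchinson S., Alizadeh M. — *A safe first-order method for pricing-based resource allocation in safety-critical networks*, arXiv:2310.03808, 2023.
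13. Usmanova I., Levy K. Y. — *Safe primal-dual optimization with a single smooth constraint*, arXiv:2505.09349, 2025.
14. Zabotin Ya. I., Fukin I. A. — *Algorithms in the penalty method with approximation of the admissible set*, Russian Math. (Iz. VUZ), 48, no. 1, 2004, 33–44.
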